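# Feedback in Time-Varying Vector Error-Correction Models: Valid Inference and the Exact Gaussian Efficiency Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a vector error-correction model whose short-run coefficients are unknown smooth functions of time, of latent random walks, and of the rescaled lagged levels of the series itself. The cointegration matrix is constant, the rank and lag length are known, and the errors are i.i.d. with a density and all moments. Feedback from the levels can put a drift into the common trends. Under Gaussian errors it can also push the coverage of Wald regions that are efficient without feedback arbitrarily close to zero, while leaving the limiting coefficient paths unchanged. We propose a reweighted estimator that is $T$-consistent and mixed normal without knowledge of what drives the coefficients. For Gaussian errors we determine the cost exactly: the fraction $2/(q+2)$ of the information survives, where $q$ is the number of stationary regressors, and our estimator attains the resulting local minimax bound. If smoothness is replaced by a bound of order $T^{-1/2}$ on the departure from a smooth specification, no information survives at rate $T$.

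**Keywords:** Cointegration, Endogenous Time Variation, Granger Representation Theorem, Local Asymptotic Mixed Normality, Semiparametric Efficiency

## 1 Introduction

Smooth change in a vector error-correction model (VECM) is usually described by deterministic functions of time (e.g., Bierens and Martins, 2010; Liao and Wang, 2026). Gao, Peng and Yan (2023), henceforth GPY, keep the cointegration matrix $\beta$ constant and let all other parameters vary in this way. Their estimator of $\beta$ behaves as if those parameters were known, which extends the classical theory of Phillips (1991) and Johansen (1995).

When GPY apply the model to U.S. interest rates, the estimated adjustment coefficients follow a pattern similar to that of inflation. Inflation is closely tied to the level of the rates being modelled. This suggests a question: what happens to inference on $\beta$ if the time variation is produced by the series itself?

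Related work does not cover this case. Giraitis, Kapetanios and Yates (2014) study random coefficient drift in autoregressions. Saikkonen (2005) and Kristensen and Rahbek (2010) let adjustment depend on stationary variables only. Duffy and Mavroeidis (2024) allow dependence on levels, but hold the space spanned by the loadings fixed, and study representation and identification.

We consider, for $1\le t\le T$,

$$
\Delta y_t=\alpha(S_{t-1})\beta^\top y_{t-1}+\sum_{j=1}^{p-1}\Gamma_j(S_{t-1})\Delta y_{t-j}+u_t,\qquad u_t=\omega(S_{t-1})\varepsilon_t, \tag{1.1}
$$

$$
S_t=\big(t/T,\ T^{-1/2}y_t,\ \ldots,\ T^{-1/2}y_{t-p+1},\ T^{-1/2}\xi_t\big). \tag{1.2}
$$

Here $y_t\in\mathbb R^d$, $\beta$ is $d\times r$ with $1\le r<d$, and $\xi_t=\sum_{i=1}^t\eta_i$ is an unobserved random walk of any fixed dimension. The GPY specification is the case in which the functions depend on $t/T$ alone. Each equation has $q=r+d(p-1)$ stationary regressors.

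The difficulty is a coincidence of orders. Under feedback, the coefficients inherit a transitory component of size $T^{-1/2}$ from $y_t$. It is invisible in the limiting coefficient paths, but it is correlated with the regressors that it multiplies. It therefore shifts the local mean of $\Delta y_t$ by order $T^{-1/2}$, as does an error of order $1/T$ in $\beta$.

Under Assumptions 1 and 2 below (smooth, uniformly stable coefficients, and i.i.d. errors with a density and all moments), our contributions are these.

1. We give a Granger representation for (1.1) and a diffusion limit for the common trends, with an explicit drift.
2. We construct a $T$-consistent estimator of $\beta$ with standard Wald inference. It requires neither Gaussian errors nor knowledge of the variables that drive the coefficients.
3. For Gaussian errors we prove that the local minimax information is exactly $2/(q+2)$ times its value under known coefficients. We also show that procedures attaining the full information cannot keep their coverage under feedback, and that no information is left if the perturbations are only required to be of order $T^{-1/2}$.

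Several tools are borrowed. The drift is an instance of noise-induced drift (Hottovy, McDaniel, Volpe and Wehr, 2015), and we derive it, as they do, from the theory of Kurtz and Protter (1991). Score projection and the discretized one-step estimator are classical (Bickel, Klaassen, Ritov and Wellner, 1993). Taking instruments from the past and residuals from the future resembles recursive demeaning (Hjalmarsson, 2010) and double cross-fitting (Newey and Robins, 2018).

Section 2 contains the theory, Section 3 gives an example, and Section 4 concludes. The proofs are in Appendix A.

We write $|\cdot|$ for the Euclidean or spectral norm, $\Rightarrow$ for weak convergence of processes on $[0,1]$, and $\partial f[z]$ for the derivative of $f$ in direction $z$. For a function $f$ of the state, $f_t=f(S_t)$. The vector $Z$ is standard normal and independent of the limit process $S(\cdot)$ defined below.

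## 2 The Methodology and Asymptotics

### 2.1 Representation of $\{y_t\}$

Let $k=d-r$, and normalize $\beta=[I_r,\beta^{*\top}]^\top$ and $\beta_\perp=[-\beta^*,I_k]^\top$. Let $x_t$ be the last $k$ entries of $y_t$, and put $X_t=T^{-1/2}x_t$. Define

$$
w_t=(y_t^\top\beta,\Delta y_t^\top,\ldots,\Delta y_{t-p+2}^\top)^\top\in\mathbb R^q,\qquad \theta=[\alpha,\Gamma_1,\ldots,\Gamma_{p-1}],\qquad \Omega=\omega\omega^\top .
$$

Then $w_t=Fw_{t-1}+G\Delta y_t$. Here $G=[\beta,I_d,0]^\top$, and $F$ is block diagonal, with blocks $I_r$ and the nilpotent lag shift. When $p=1$, $F=I_r$ and $G=\beta^\top$. With $A=F+G\theta$, model (1.1) reads

$$
\Delta y_t=\theta_{t-1}w_{t-1}+u_t,\qquad w_t=A_{t-1}w_{t-1}+Gu_t. \tag{2.1}
$$

**Assumption 1.**

1. The functions $\theta$ and $\omega$ are bounded, with bounded continuous derivatives of orders one and two.
2. Uniformly in $s$, the spectral radius of $A(s)$ is below one and $\Omega(s)$ is positive definite.
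3. The initial values $y_0,\ldots,y_{1-p}$ are fixed.

**Assumption 2.** The vectors $e_t=(\varepsilon_t^\top,\eta_t^\top)^\top$ are i.i.d. with mean zero, identity covariance matrix and finite moments of all orders. The vector $\varepsilon_t\in\mathbb R^d$ has a Lebesgue density.

Assumption 1.2 imposes the usual I(1) condition, in companion form, on each model obtained by freezing the state. Assumption 2 is stronger than the corresponding condition of GPY.

Let $\zeta_t=(0,\Delta y_t,\ldots,\Delta y_{t-p+1},\eta_t)$, so that $\Delta S_t=T^{-1/2}\zeta_t$ apart from the time coordinate. By (2.1),

$$\zeta_t=B_{t-1}w_{t-1}+L_{t-1}e_t,$$

where the matrices $B$ and $L$ are affine in $\theta$ and $\omega$, respectively.

Let $\mathbb E_s$ denote expectation in the model frozen at $s$. Under it, $w$ has the law of $\sum_{i\ge0}A(s)^iG\omega(s)\varepsilon_{-i}$, and $e=(\varepsilon,\eta)$ is an independent shock. Define the following functions of $s$:

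$$
R=(I_q-A)^{-1},\quad H=\theta R,\quad C=I_d+HG,\quad M=\alpha^\top\Omega^{-1}\alpha,\quad \Sigma=\mathbb E_s ww^\top,
$$

$$
g=C\,\mathbb E_s\{\partial\theta[Bw+Le]\,R\,(Aw+G\omega\varepsilon)\},\qquad
\mu=-\mathbb E_s\{\partial\theta[BRw]\,w\}. \tag{2.2}
$$

Let $C_{(2)}$ and $g_{(2)}$ be the last $k$ rows of $C$ and $g$, and put $V=C_{(2)}\Omega C_{(2)}^\top$.

**Theorem 2.1.** *Let Assumptions 1–2 hold.*

1. *We have $\beta^\top C=0$, $C\alpha=0$ and*
$$
y_t=y_0+H_0w_0+\sum_{i=1}^tC_{i-1}u_i+\sum_{i=1}^t(H_i-H_{i-1})w_i-H_tw_t .
$$
2. *We have $S_{\lfloor T\tau\rfloor}\Rightarrow S(\tau)=(\tau,\beta_\perp X(\tau),\ldots,\beta_\perp X(\tau),W_2(\tau))$, where*
$$
dX=g_{(2)}(S)\,d\tau+V^{1/2}(S)\,dW_1,\qquad X(0)=0, \tag{2.3}
$$
*and $W_1,W_2$ are independent standard Brownian motions.*

The second sum in part 1 is negligible when the coefficients are deterministic. Under feedback it can be of order $\sqrt T$. The trends then have a drift, although every frozen model has exactly $k$ unit roots and no intercept.

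For a scalar function $\kappa$ of the state, define

$$
\mathcal I_\kappa=\int_0^1\kappa(S(\tau))\,X(\tau)X(\tau)^\top\otimes M(S(\tau))\,d\tau .
$$

We write $\mathcal I$ when $\kappa\equiv1$. Under Gaussian errors, $\mathcal I$ is the information about $\beta^*$ when $\theta$ and $\omega$ are known.

### 2.2 Estimation of the Cointegration Matrix

The transitory part of $\theta_t$ is linear in $w_t$, so its contribution to $\Delta y_{t+1}$ is quadratic in $w_t$. We remove it with a weight that is orthogonal to all linear and quadratic forms.

Let $Q(w)=(w^\top,\operatorname{vech}(ww^\top)^\top)^\top$, and define

$$
\pi(s)=(\mathbb E_sQQ^\top)^{-1}\mathbb E_sQ,\qquad \phi_0(s,w)=1-\pi(s)^\top Q(w).
$$

Then

$$
\mathbb E_s\phi_0Q=0,\qquad \kappa_0(s):=\mathbb E_s\phi_0^2=\mathbb E_s\phi_0. \tag{2.4}
$$

For Gaussian errors, odd moments vanish and $\mathbb E_s\{(w^\top\Sigma^{-1}w)ww^\top\}=(q+2)\Sigma$. Hence

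$$
\phi_0=1-\frac{w^\top\Sigma^{-1}w}{q+2},\qquad \kappa_0=\frac{2}{q+2}. \tag{2.5}
$$

The estimator has three steps. Generalized inverses are used if a sample matrix is singular.

**Step 1.** Regress minus the first $r$ entries of $y_{t-1}$ on $x_{t-1}$ over $1\le t\le T$. Round the coefficients to multiples of $1/T$ to obtain $\tilde\beta^*$, and use it to form $\tilde w_t$.

**Step 2.** Form the blocks $\mathcal B_j=\{jm+1,\ldots,(j+1)m\}$ for $0\le j<\lfloor T/m\rfloor$. Within block $j$, regress $\Delta y_t$ on $\tilde w_{t-1}$. This gives $\hat\theta_j$, whose first $r$ columns are $\hat\alpha_j$, and the residual covariance matrix $\hat\Omega_j$. Also regress $1$ on $Q(\tilde w_{t-1})$ to obtain $\hat\pi_j$.

**Step 3.** For $t\in\mathcal B_j$, put $\hat\phi_t=1-\hat\pi_{j-1}^\top Q(\tilde w_{t-1})$. With sums over $1\le j\le\lfloor T/m\rfloor-2$ and $t\in\mathcal B_j$, define

$$
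\hat J=\sum_{j,t}\hat\phi_t^2\,x_{jm}x_{jm}^\top\otimes\hat\alpha_{j-1}^\top\hat\Omega_{j-1}^{-1}\hat\alpha_{j-1},
$$

$$
\operatorname{vec}\hat\beta^{*\top}=\operatorname{vec}\tilde\beta^{*\top}+\hat J^{-1}\sum_{j,t}\hat\phi_t\,(x_{jm}\otimes\hat\alpha_{j-1}^\top\hat\Omega_{j-1}^{-1})(\Delta y_t-\hat\theta_{j+1}\tilde w_{t-1}). \tag{2.6}
$$

Thus the weights are fitted on the preceding block and the residuals use the following one. Let $\hat\beta_U^*$ be the unweighted version, with $\hat\phi_t\equiv1$.

**Theorem 2.2.** *Let Assumptions 1–2 hold, and let $m/T^{1/3}\to\infty$ and $m/T^{2/3}\to0$.*

1. *We have*
$$
T\operatorname{vec}(\hat\beta^{*\top}-\beta^{*\top})\to_D\mathcal I_{\kappa_0}^{-1/2}Z,\qquad
\hat J^{1/2}\operatorname{vec}(\hat\beta^{*\top}-\beta^{*\top})\to_DN(0,I_{kr}).
$$
2. *For the unweighted version,*
$$
T\operatorname{vec}(\hat\beta_U^{*\top}-\beta^{*\top})\to_D\mathcal I^{-1/2}Z+\mathcal I^{-1}\int_0^1X(\tau)\otimes(\alpha^\top\Omega^{-1}\mu)(S(\tau))\,d\tau .
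$$
*If $\theta$ does not depend on the lagged levels, then $\mu=0$.*

*The same limits hold, with centring at $\beta_T^*$, when the true value is a sequence $\beta_T^*\to\beta^*$.*

By part 2, latent random-walk drift and level-dependent volatility cause no bias. The bias comes only from feedback into $\theta$.

### 2.3 The Efficiency Bound

We now show that the loss in (2.5) cannot be avoided. Fix a model $(\beta,\theta,\omega)$. Let $v(s)$ and $x(s)$ be the linear maps for which $v(S_t)=T^{-1/2}w_t$ and $x(S_t)=X_t$. The limit $S(\cdot)$ stays in the set $\{v=0\}$.

Consider three sets of alternatives to $\theta$.

- $\mathcal N_1=\{\theta\}$.
- $\mathcal N_2$ consists of the functions $\theta^\circ$, not depending on $T$, that satisfy Assumption 1 and have the same values and the same drift $g$ as $\theta$ on $\{v=0\}$. They all give the same limit law for the trends and the coefficient paths.
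- $\mathcal N_3$ consists of the coefficient sequences $\theta(S_t)+T^{-1/2}\psi(S_t,\sqrt T\,v(S_t))$, with $\psi$ bounded and Lipschitz.

Take a loss $\ell(z)=\ell_0(|\Lambda z|)$, where $\Lambda$ is a nonzero matrix and $\ell_0\ge0$ is bounded, continuous and nondecreasing. The local asymptotic risk of an estimator $\check\beta^*$ is

$$
\mathcal R(\mathcal N)=\sup_{\mathcal G}\ \liminf_{T\to\infty}\ \max_{(b,\theta^\circ)\in\mathcal G}\mathbb E_{\beta^*+b/T,\,\theta^\circ,\,\omega}\ \ell\big(T\operatorname{vec}\{(\check\beta^*-\beta^*-b/T)^\top\}\big),
$$

where $\mathcal G$ ranges over finite subsets of $\mathbb R^{k\times r}\times\mathcal N$.

**Theorem 2.3.** *Let Assumptions 1–2 hold with Gaussian $e_t$, and let $m$ be as in Theorem 2.2. The following hold for every estimator, even one that observes $\xi_t$.*

1. *$\mathcal R(\mathcal N_1)\ge\mathbb E\ell(\mathcal I^{-1/2}Z)$, with equality for $\hat\beta_U^*$ if $\mu=0$.*
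2. *$\mathcal R(\mathcal N_2)\ge\mathbb E\ell\big(\sqrt{(q+2)/2}\ \mathcal I^{-1/2}Z\big)$, with equality for $\hat\beta^*$.*
3. *$\mathcal R(\mathcal N_3)=\sup\ell$.*

The surviving fractions of the information are therefore $1$, $2/(q+2)$ and $0$. The middle value does not depend on the coefficients, the error covariance or the strength of the feedback. It applies even at a constant-parameter model, as long as smooth feedback from the lagged levels is not ruled out in advance.

The next result describes what happens if feedback is ignored. For a weight $\phi(s,w)$, write $\phi_{t}=\phi(S_{t},w_{t})$ and

$$
N_T(\phi)=\frac1{\sqrt T}\sum_{t=1}^T\phi_{t-1}(X_{t-1}\otimes\alpha_{t-1}^\top\Omega_{t-1}^{-1})u_t,\qquad
I_T(\phi)=\frac1T\sum_{t=1}^T\phi_{t-1}^2X_{t-1}X_{t-1}^\top\otimes M_{t-1}.
$$

**Corollary 2.1.** *Let Assumptions 1–2 hold with Gaussian $e_t$. Suppose that under $(\beta,\theta,\omega)$ the statistics $\check\beta^*$ and $\check J$ satisfy*

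$$
T\operatorname{vec}(\check\beta^{*\top}-\beta^{*\top})=I_T(1)^{-1}N_T(1)+o_P(1),\qquad T^{-2}\check J=I_T(1)+o_P(1). \tag{2.7}
$$

*Fix any nominal level. For every $\epsilon>0$ there is $\theta^\circ\in\mathcal N_2$ such that $(\beta,\theta^\circ,\omega)$ is contiguous to $(\beta,\theta,\omega)$, and the Wald region based on $(\check\beta^*,\check J)$ has limiting coverage below $\epsilon$ under it.*

Expansion (2.7) is the one that GPY obtain for deterministic coefficients in proving their Theorem 2.2. Because the two models are contiguous, no pretest can separate them with both error probabilities tending to zero.

## 3 A Term Structure Example

Let $y_{1t}$ be a long rate and $y_{2t}$ a short rate. Take $p=1$, $\beta=(1,-1)^\top$, $\omega=I_2$ and $\alpha=(\gamma-1,\gamma)^\top$, where $\gamma=\gamma(T^{-1/2}y_{i,t-1})$ responds to rate $i$. Then $A=0$, $R=1$ and $\Sigma=2$. Formula (2.2) gives

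$$
g_{(2)}=\begin{cases}\gamma',&i=1,\\-\gamma',&i=2,\end{cases}\qquad
\mu=-2\alpha_i\gamma'\,(1,1)^\top,\qquad V=\gamma^2+(1-\gamma)^2 .
$$

The two rates share one trend, so in both cases the limiting coefficient is $\gamma(X(\tau))$. Yet the sign of the drift and the size of the bias depend on which rate does the driving. Here $q=1$, so under Gaussian errors the weighted estimator keeps two thirds of the information.

In the GPY application, $d=2$, $r=1$ and $p$ is $2$ or $3$, so $q$ is $3$ or $5$. Under Gaussian errors, allowing for feedback multiplies asymptotic interval lengths by $1.58$ or $1.87$. For five of the six pairs in their Tables 6 and 7, the constant-parameter interval is between 1.4 and 1.9 times as long as the time-varying one. The cost of feedback is thus comparable to the reported gain from modelling time variation. This is only a comparison of magnitudes, since we have not re-estimated their model.

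## 4 Conclusions

For inference on a constant cointegration matrix, the source of time variation matters. Under our assumptions, with Gaussian errors, exogenous variation costs nothing, while unspecified smooth feedback from the levels multiplies the conditional asymptotic variance by $(q+2)/2$. Estimator (2.6) attains this bound and remains valid for non-Gaussian errors. We have not derived the bound for non-Gaussian errors or for feedback of a known restricted form, and we have not examined finite-sample performance.

## Appendix A

### A.1 Extra Notation and Cited Results

Let $\mathcal F_t$ be generated by $e_1,\ldots,e_t$. We write $O_*(a_T)$ for a term whose $L^\nu$ norm is $O(a_T)$ for every finite $\nu$, uniformly in its time and block indices. The maximum of $T$ terms that are $O_*(1)$ is $o_P(T^\epsilon)$ for every $\epsilon>0$. The constants $c<\infty$ and $\rho<1$ may change from line to line.

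Put $c_T=m^{-1/2}+(m/T)^{1/2}$. Then $T^{-1/2}\le c_T^2$, and the conditions on $m$ give

$$
\sqrt T\,c_T^3\to0,\qquad \sqrt m\,c_T^2\to0,\qquad mc_T/\sqrt T\to0. \tag{A.1}
$$

Let $\mathcal P$ be the class of functions $f(s,w,e)$ whose size and local Lipschitz constant in $(s,w)$ are bounded by a polynomial in $|s|+|w|+|e|$. Write $\bar f(s)=\mathbb E_sf(s,w,e)$.

Besides Burkholder's inequality and the martingale functional central limit theorem, we use two published results.

**(KP)** (Kurtz and Protter, 1991, Theorems 2.2 and 5.4.) Let $Y_T\Rightarrow Y$, with $Y$ continuous. Suppose that each coordinate of $Y_T$ is either $\lfloor T\tau\rfloor/T$ or a martingale with uniformly bounded second moment.

- If $D_T$ is adapted and $(D_T,Y_T)\Rightarrow(D,Y)$, then $\int D_T(\tau-)\,dY_T\Rightarrow\int D(\tau-)\,dY$ jointly.
- Suppose that $D_T=\int f_T(D_T(\tau-))\,dY_T+o_P(1)$ uniformly, where $f_T\to f$ uniformly and $f$ is bounded and Lipschitz. Then $(D_T,Y_T)\Rightarrow(D,Y)$, where $D$ solves $D=\int f(D)\,dY$.

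**(LAM)** (Jeganathan, 1983; Le Cam and Yang, 2000, Chapter 6.) Suppose that under $P_{T,0}$, for every $h$,
$$\log(dP_{T,h}/dP_{T,0})=h^\top N_T-\tfrac12h^\top I_Th+o_P(1).$$
Suppose also that $(N_T,I_T)\to_D(J^{1/2}Z,J)$, with $J$ almost surely positive definite and independent of $Z$. Then, for any estimators $\check h_T$ and the losses of Section 2.3,
$$\sup_{\mathcal G\text{ finite}}\liminf_T\max_{h\in\mathcal G}\mathbb E_{T,h}\ell(\check h_T-h)\ge\mathbb E\ell(J^{-1/2}Z).$$

### A.2 Preliminary Lemmas

Assumptions 1–2 are in force throughout. If the true value is $\beta_T\to\beta$, the coefficient functions defined in Section 2 converge uniformly, with common bounds and Lipschitz constants. The proofs of the lemmas and of Theorems 2.1–2.2 then apply unchanged, so we suppress this dependence.

**Lemma A.1.** *We have $\beta^\top C=0$, $\ker C=\operatorname{range}\alpha$ and $\partial H[z]=C\,\partial\theta[z]R$. The matrices $V$ and $M$, and the second moment matrix of $(1,Q(w))$ under $\mathbb E_s$, are bounded and uniformly positive definite.*

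**Lemma A.2.** *The process can be modified on an event of vanishing probability so that it stays adapted, (2.1) still holds, and the following are true.*

1. *$w_t=O_*(1)$ and $\Delta S_t=T^{-1/2}\zeta_t+O_*(T^{-1})$. Also, (1.2) holds up to $O_*(T^{-1})$.*
2. *$S_{t+n}-S_t=O_*(\sqrt{n/T})$.*
3. *The process $\theta_t^*=\theta_t+T^{-1/2}\partial\theta_t[B_tR_tw_t]$ satisfies $\Delta\theta_t^*=T^{-1/2}\vartheta_t+O_*(T^{-1})$. Here $\vartheta_t$ is linear in $e_t$, with bounded $\mathcal F_{t-1}$-measurable coefficients.*

All $O_*$ statements refer to this modification.

**Lemma A.3.** *For $f\in\mathcal P$, the function $\bar f$ is locally Lipschitz with polynomial growth, and*

$$
\sum_{t=a+1}^{a+n}\{f(S_{t-1},w_{t-1},e_t)-\bar f(S_a)\}=O_*\big(\sqrt n+n\sqrt{n/T}\big),
$$

$$
\max_{n\le T}\Big|\frac1T\sum_{t=1}^n\{f(S_{t-1},w_{t-1},e_t)-\bar f(S_{t-1})\}\Big|=o_P(1).
$$

**Lemma A.4.** *Let $\phi(s,w)$ belong to $\mathcal P$, with $\kappa(s)=\mathbb E_s\phi^2$ bounded and bounded away from zero. Then*
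$$(S_{\lfloor T\cdot\rfloor},N_T(\phi),I_T(\phi))\Rightarrow(S,\mathcal I_\kappa^{1/2}Z,\mathcal I_\kappa).$$
*Almost surely, $\int_0^\tau XX^\top$ is positive definite for every $\tau>0$.*

**Lemma A.5.**

1. *$T(\tilde\beta^*-\beta^*)=O_P(1)$.*
2. *Suppose that $\tilde\beta^*$ is replaced by $\beta^*+b_T/T$, with $b_T$ bounded and nonrandom, and let $m$ be as in Theorem 2.2. On an event of vanishing probability, the block estimates can be modified, keeping them $\mathcal F_{(j+1)m}$-measurable, so that*
$$
(\hat\theta_j,\hat\Omega_j^{-1},\hat\pi_j)=(\theta,\Omega^{-1},\pi)(S_{jm})+O_*(c_T),\qquad
\mathbb E(\hat\theta_j\mid\mathcal F_{jm})=\theta_{jm}^*+O_*(c_T^2).
$$

### A.3 Proofs of the Main Results

**Proof of Theorem 2.1.** The second equation in (2.1) gives

$$
w_{t-1}=R_{t-1}(Gu_t-\Delta w_t). \tag{A.2}
$$

Hence $\Delta y_t=C_{t-1}u_t-H_{t-1}\Delta w_t$. Summation by parts and Lemma A.1 prove part 1. Part 2 is contained in Lemma A.4. ∎

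**Proof of Theorem 2.2.** We treat both estimators together, taking $\phi=\phi_0$ or $\phi=1$. In either case $\mathbb E_s\phi w=0$ and $\mathbb E_s\phi=\mathbb E_s\phi^2=\kappa$. By Lemma A.1, $\phi$ satisfies the conditions of Lemma A.4.

By Lemma A.5.1 and the rounding, with probability arbitrarily close to one, $T(\tilde\beta^*-\beta^*)$ takes one of a bounded number of bounded nonrandom values. It therefore suffices to take $\tilde\beta^*=\beta^*+b_T/T$ with $b_T$ bounded and nonrandom, and to derive an expansion whose leading term does not involve $b_T$.

Put $h_T=\operatorname{vec}b_T^\top$ and $D_j=X_{jm}\otimes\hat\alpha_{j-1}^\top\hat\Omega_{j-1}^{-1}$. For $t\in\mathcal B_j$, $D_j$ is $\mathcal F_{jm}$-measurable and $\hat\phi_t$ is $\mathcal F_{t-1}$-measurable. Lemmas A.2 and A.5 give

$$
\hat\phi_t=\phi_{t-1}+O_*(c_T),\qquad D_j=X_{t-1}\otimes\alpha_{t-1}^\top\Omega_{t-1}^{-1}+O_*(c_T). \tag{A.3}
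$$

The same lemmas give $T^{-2}\hat J=I_T(\phi)+o_P(1)$. The $O(m)$ omitted observations are negligible here and below.

Let $a_j=(j+1)m$. For $t\in\mathcal B_j$, the residual in (2.6) is exactly

$$
\begin{aligned}
\Delta y_t-\hat\theta_{j+1}\tilde w_{t-1}={}&u_t-T^{-1/2}\hat\alpha_{j+1}b_T^\top X_{t-1}-T^{-1/2}\partial\theta_{t-1}[B_{t-1}R_{t-1}w_{t-1}]w_{t-1}\\
&+(\theta_{t-1}^*-\theta_{a_j}^*)w_{t-1}+(\theta_{a_j}^*-\hat\theta_{j+1})w_{t-1}.
\end{aligned}
$$

Apply $T^{-1/2}\sum_{j,t}\hat\phi_tD_j$ to these five terms, and call the results $K_{T,1},\ldots,K_{T,5}$. Then

$$
T\operatorname{vec}(\hat\beta^{*\top}-\beta^{*\top})=h_T+(T^{-2}\hat J)^{-1}\sum_{i=1}^5K_{T,i}.
$$

Consider $K_{T,1}$. By (A.3) and the orthogonality of martingale differences, $K_{T,1}=N_T(\phi)+o_P(1)$.

Consider $K_{T,2}$. Since $\alpha b^\top X=(X^\top\otimes\alpha)\operatorname{vec}b^\top$,

$$
K_{T,2}=-\frac1T\sum_t\phi_{t-1}(X_{t-1}X_{t-1}^\top\otimes M_{t-1})h_T+o_P(1)=-I_T(\phi)h_T+o_P(1).
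$$

The last step uses Lemma A.3 and $\mathbb E_s(\phi-\phi^2)=0$.

Consider $K_{T,3}$. Let $\mu_\phi=-\mathbb E_s\{\phi\,\partial\theta[BRw]w\}$. By (A.3) and Lemma A.3,

$$
K_{T,3}=\frac1T\sum_tX_{t-1}\otimes(\alpha^\top\Omega^{-1}\mu_\phi)(S_{t-1})+o_P(1).
$$

If $\phi=1$, then $\mu_\phi=\mu$. If $\phi=\phi_0$, then $\mu_\phi=0$ by (2.4), because each entry of $\partial\theta[BRw]w$ is a quadratic form in $w$.

Consider $K_{T,4}$. For $i\in\mathcal B_j$, let $U_{j,i}=\sum_{t=jm+1}^i\hat\phi_tw_{t-1}$. This sum is $\mathcal F_{i-1}$-measurable. It is $O_*(mc_T)$ by (A.3), Lemma A.3 and $\mathbb E_s\phi w=0$. Changing the order of summation gives

$$
K_{T,4}=-T^{-1/2}\sum_j\sum_{i\in\mathcal B_j}D_j\,\Delta\theta_i^*\,U_{j,i}.
$$

Now insert Lemma A.2.3. The terms in $\vartheta_i$ are martingale differences and contribute $O_P(T^{-1}\sqrt T\,mc_T)$. The remainders contribute $O_P(T^{-3/2}\,T\,mc_T)$. Both are $o_P(1)$ by (A.1).

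Consider $K_{T,5}$. We have

$$
K_{T,5}=T^{-1/2}\sum_jD_j(\theta_{a_j}^*-\hat\theta_{j+1})U_{j,a_j},
$$

where $D_j$ and $U_{j,a_j}$ are $\mathcal F_{a_j}$-measurable. By Lemma A.5.2, the middle factor is $O_*(c_T)$ and has conditional mean $O_*(c_T^2)$ given $\mathcal F_{a_j}$. The conditional means contribute $O_P(\sqrt T\,c_T^3)$. The centred terms are martingale differences in $j$, and contribute
$$O_P\big(T^{-1/2}(T/m)^{1/2}mc_T^2\big)=O_P(\sqrt m\,c_T^2).$$
Thus $K_{T,5}=o_P(1)$ by (A.1).

The terms in $h_T$ cancel, which leaves

$$
T\operatorname{vec}(\hat\beta^{*\top}-\beta^{*\top})=I_T(\phi)^{-1}\Big\{N_T(\phi)+\frac1T\sum_tX_{t-1}\otimes(\alpha^\top\Omega^{-1}\mu_\phi)(S_{t-1})\Big\}+o_P(1).
$$

Lemma A.4 gives the stated limits. Finally, the time and $\xi$ coordinates of $BRw$ are zero, so $\mu=0$ when $\theta$ does not depend on the levels. ∎

**Proof of Theorem 2.3.** We first construct a family of submodels. Let $\psi_0(s,w)\in\mathbb R^q$ belong to $\mathcal P$, and suppose that $\phi=1-\psi_0^\top w$ satisfies the conditions of Lemma A.4. For $h=\operatorname{vec}b^\top$, let $P_{T,h}$ be the law of $(y_t,\xi_t)_{t\le T}$ when the long-run parameter is $\beta^*+b/T$ and the coefficients are

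$$
\theta_t-T^{-1/2}\alpha_tb^\top X_t\,\psi_0(S_t,w_t)^\top. \tag{A.4}
$$

Here $w_t$ is computed with the base value $\beta$.

The change in $\beta$ adds $T^{-1/2}b^\top X_t$ to the first $r$ regressors. Hence, under $P_{T,0}$, the two conditional means of $\Delta y_t$ differ by

$$
\delta_t=T^{-1/2}\phi_{t-1}(X_{t-1}^\top\otimes\alpha_{t-1})h+O_*(T^{-1}).
$$

The conditional covariance is the same function of the past under both laws, and $\eta_t$ is independent of $\varepsilon_t$. Therefore

$$
\log\frac{dP_{T,h}}{dP_{T,0}}=\sum_t\delta_t^\top\Omega_{t-1}^{-1}\big(u_t-\tfrac12\delta_t\big)=h^\top N_T(\phi)-\tfrac12h^\top I_T(\phi)h+o_P(1).
$$

By Lemma A.4 and (LAM), the risk in this submodel is at least $\mathbb E\ell(\mathcal I_\kappa^{-1/2}Z)$, where $\kappa=\mathbb E_s\phi^2$.

In what follows, $\chi$ is a smooth function with values in $[0,1]$, equal to one on the unit ball and to zero outside the ball of radius two.

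(1). Take $\psi_0=0$. Equality follows from Theorem 2.2.2.

(2). Fix $\lambda>0$. With $x=x(s)$ and $v=v(s)$, define

$$
\theta^b(s)=\theta(s)-\frac{\chi(x/\lambda)\,\chi(v/\lambda_0)}{q+2}\,\alpha(s)b^\top x\,v^\top\Sigma(s)^{-1}. \tag{A.5}
$$

This function does not depend on $T$ and satisfies Assumption 1.1. It converges uniformly to $\theta$ as $\lambda_0\to0$, so it satisfies Assumption 1.2 for a small fixed $\lambda_0=\lambda_0(b,\lambda)$.

On $\{v=0\}$ we have $\theta^b=\theta$, and the columns of $\partial(\theta^b-\theta)[z]$ lie in the range of $\alpha$. Since $C\alpha=0$, the drift (2.2) is unchanged there. Thus $\theta^b\in\mathcal N_2$.

With probability tending to one, $\chi(v(S_t)/\lambda_0)=1$ for all $t\le T$. On this event, the likelihood ratio of $(\beta^*+b/T,\theta^b)$ equals that of (A.4) with $\psi_0=\chi(x/\lambda)\Sigma^{-1}w/(q+2)$. Since $w^\top\Sigma^{-1}w$ has mean $q$ and second moment $q(q+2)$,

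$$
\kappa=1-\frac{q}{q+2}\{2\chi(x/\lambda)-\chi(x/\lambda)^2\}\in\Big[\frac2{q+2},1\Big].
$$

On the event $\sup_\tau|X(\tau)|\le\lambda$, we have $\mathcal I_\kappa=2\mathcal I/(q+2)$. Letting $\lambda\to\infty$ gives the lower bound.

Conversely, every member of $\mathcal N_2$ gives the same equation (2.3) and the same $\mathcal I$. By Theorem 2.2.1 and (2.5), the risk of $\hat\beta^*$ converges to the bound at each $(b,\theta^\circ)$.

(3). Take $\psi_0=\chi(x/\lambda)\,w/(|w|^2+\lambda^{-2})$. Then (A.4) belongs to $\mathcal N_3$. Moreover,
$$(1+\lambda^2|w|^2)^{-1}\le\phi\le1,$$
with equality on the left when $|x|\le\lambda$. So Lemma A.4 applies for each $\lambda$, and $\kappa\to0$ pointwise and boundedly as $\lambda\to\infty$. It follows that $\mathcal I_\kappa\to0$ almost surely and $|\Lambda\mathcal I_\kappa^{-1/2}Z|\to\infty$ in probability. The lower bound therefore tends to $\sup\ell$. ∎

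**Proof of Corollary 2.1.** Take $\theta^\circ=\theta^b$ from (A.5) with $\lambda=1$, and keep $\beta$ fixed. Call the resulting law $P^b$. All the lemmas apply to $P^b$, and the law of $S(\cdot)$ does not depend on $b$.

With $P^b$-probability tending to one, the residuals of the base model are $u_t+\delta_t$, where

$$
\delta_t=-T^{-1/2}\chi(X_{t-1})\,\frac{w_{t-1}^\top\Sigma_{t-1}^{-1}w_{t-1}}{q+2}\,(X_{t-1}^\top\otimes\alpha_{t-1})h .
$$

Thus $\sum_t\delta_t^\top\Omega_{t-1}^{-1}\delta_t=O_{P^b}(1)$. Switch off the mean shift just before this sum would exceed a constant $c$. The resulting law has Kullback–Leibler divergence at most $c/2$ from the base law. For large $c$ and $T$ it is arbitrarily close to $P^b$ in total variation. Hence $P^b$ is contiguous to the base law, and (2.7) holds under $P^b$, with $N_T(1)$ computed from the base residuals.

The adjustment coefficients of the two models differ by $O_*(T^{-1/2})$. By Lemmas A.3 and A.4, the Wald statistic therefore converges under $P^b$ to

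$$
\Big|Z-\frac q{q+2}\,\mathcal I^{-1/2}\mathcal I_\chi h\Big|^2,
$$

where $\mathcal I_\chi$ uses the weight $\chi(x(s))$. Since $\chi(X(\tau))=1$ for small $\tau$, $\mathcal I_\chi$ is almost surely positive definite. The limit tends to infinity in probability as $|h|\to\infty$. ∎

### A.4 Proofs of the Preliminary Lemmas

**Proof of Lemma A.1.** Let $\iota=[I_r,0]^\top$ be $q\times r$. From $\iota^\top(I-A)=-\beta^\top\theta$ we get $\beta^\top H=-\iota^\top$, and so $\beta^\top C=0$. From $(I-A)\iota=-G\alpha$ we get $RG\alpha=-\iota$. Thus $\alpha$ has rank $r$ and $C\alpha=0$.

Conversely, suppose $Cz=0$ and put $w=RGz$. Then $z=-\theta w$ and $(I-F)w=Gz+G\theta w=0$. Hence $w\in\operatorname{range}\iota$ and $z\in\operatorname{range}\alpha$. It follows that $C=\beta_\perp C_{(2)}$ has rank $k$, and that $V$ and $M$ are positive definite. The formula for $\partial H$ follows from $\partial R=RG\,\partial\theta\,R$.

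In a frozen model started at zero, the map $(\varepsilon_1,\ldots,\varepsilon_p)\mapsto(\Delta y_1,\ldots,\Delta y_p)$ is a linear bijection. The further map to $w_p=(\beta^\top\sum_{i\le p}\Delta y_i,\Delta y_p,\ldots,\Delta y_2)$ is onto $\mathbb R^q$. The stationary $w$ therefore has a density, so no nonzero polynomial of $w$ vanishes almost surely.

These arguments apply at every point of the compact closure of the range of $(\theta,\omega)$. The matrices involved, including the moments of $w$, are smooth functions of $(\theta,\omega)$ near that set. This gives uniformity. ∎

**Proof of Lemma A.2.** By compactness, there is $n_0$ such that $|A(s)^{n_0}|\le1/4$ for all $s$. Since $A$ is bounded and Lipschitz, there is $c_0>0$ such that a product of $n_0$ successive values of $A$, along a path with steps at most $c_0$, has norm at most $1/2$. Consequently, along any path with at most one step larger than $c_0$,

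$$
|A_{t-1}\cdots A_i|\le c\rho^{t-i}. \tag{A.6}
$$

Let $\sigma$ be the first $t$ with $|e_t|>T^{1/4}$. Then $\Pr(\sigma\le T)$ decays faster than any power of $T$. For large $T$, induction using (A.6) gives $|w_t|\le cT^{1/4}$ and $|\Delta S_t|\le cT^{-1/4}\le c_0$ for all $t<\sigma$.

Modify the process by setting $S_t=S_\sigma$ for $t\ge\sigma$ and continuing with (2.1). Now (A.6) holds surely, so $w_t$ and $\zeta_t$ are $O_*(1)$. By Hölder's inequality, $1\{t>\sigma\}(1+|\zeta_t|)=O_*(T^{-2})$. This proves part 1.

Let $f$ have bounded first and second derivatives, and put $f_t^*=f_t+T^{-1/2}\partial f_t[B_tR_tw_t]$. Taylor's theorem, part 1 and (A.2) give

$$
\begin{aligned}
\Delta f_t^*&=T^{-1/2}\partial f_{t-1}[\zeta_t+B_{t-1}R_{t-1}\Delta w_t]+O_*(T^{-1})\\
&=T^{-1/2}\partial f_{t-1}[L_{t-1}e_t+B_{t-1}R_{t-1}Gu_t]+O_*(T^{-1}).
\end{aligned}
$$

Taking $f=\theta$ proves part 3. Taking $f(s)=s$ and applying Burkholder's inequality proves part 2. ∎

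**Proof of Lemma A.3.** Frozen stationary processes at $s$ and $s'$, driven by the same shocks, differ by $O(|s-s'|)$ in every $L^\nu$. This gives the claim about $\bar f$.

For $t>a$, let $\bar w_t=A_a\bar w_{t-1}+G\omega_a\varepsilon_t$. Generate $\bar w_a$ from the frozen stationary law at $S_a$, using independent auxiliary shocks. Then

$$
w_t-\bar w_t=A_a(w_{t-1}-\bar w_{t-1})+(A_{t-1}-A_a)w_{t-1}+G(\omega_{t-1}-\omega_a)\varepsilon_t .
$$

By Lemma A.2,

$$
w_t-\bar w_t=O_*\big(\rho^{t-a}+\sqrt{(t-a)/T}\big). \tag{A.7}
$$

Replacing $f(S_{t-1},w_{t-1},e_t)$ by $f(S_a,\bar w_{t-1},e_t)$ thus changes the first sum by $O_*(1+n\sqrt{n/T})$.

Given $\mathcal F_a$, the new terms are stationary functions of i.i.d. shocks, with mean $\bar f(S_a)$. Replacing the shock at lag $l$ by an independent copy changes a term by $O_*(\rho^l)$. Its martingale projection on that shock is therefore also $O_*(\rho^l)$. Apply Burkholder's inequality for each $l$ and sum over $l$ to obtain $O_*(\sqrt n)$.

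For the last assertion, apply the first to blocks of length $\lfloor\sqrt T\rfloor$, and use Lemma A.2.2 to replace $\bar f(S_a)$ by $\bar f(S_{t-1})$. The incomplete block is uniformly negligible, since the largest term is $o_P(T^{1/4})$. ∎

**Proof of Lemma A.4.** Let $W_{1,T},W_{2,T},W_{3,T}$ be the partial sum processes, scaled by $T^{-1/2}$, of

$$
V_{t-1}^{-1/2}C_{(2),t-1}u_t,\qquad \eta_t,\qquad \kappa_{t-1}^{-1/2}\phi_{t-1}M_{t-1}^{-1/2}\alpha_{t-1}^\top\Omega_{t-1}^{-1}u_t .
$$

These are martingale differences of order $O_*(1)$. Their conditional cross-covariances vanish, because $C\alpha=0$ and $\mathbb E\varepsilon_t\eta_t^\top=0$. Their conditional covariances are $I$, $I$ and $\kappa_{t-1}^{-1}\phi_{t-1}^2I$. By Lemma A.3 and the martingale functional central limit theorem, the three processes converge jointly to independent standard Brownian motions $W_1,W_2,W_3$.

Next, $(H_t-H_{t-1})w_t=T^{-1/2}\partial H_{t-1}[\zeta_t]w_t+O_*(T^{-1})$. By Lemma A.1, the frozen mean of $\partial H_{t-1}[\zeta_t]w_t$ is $g$. Part 1 of Theorem 2.1 and Lemma A.3 then yield, uniformly in $t$,

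$$
X_t=\frac1T\sum_{i\le t}g_{(2)}(S_{i-1})+\sum_{i\le t}V^{1/2}(S_{i-1})\,\Delta W_{1,T}(i/T)+o_P(1).
$$

Also, $S_i=(i/T,\beta_\perp X_i,\ldots,\beta_\perp X_i,W_{2,T}(i/T))+O_*(T^{-1/2})$. The functions $g$ and $V^{1/2}$ are bounded and Lipschitz, so this error can be dropped inside the sums, using Doob's inequality for the second. By (KP), $S_{\lfloor T\cdot\rfloor}\Rightarrow S$, jointly with the three martingales.

A second application of (KP) gives, jointly,
$$N_T(\phi)\to_D\int_0^1\kappa^{1/2}(S)\,\{X\otimes M^{1/2}(S)\}\,dW_3,$$
and Lemma A.3 gives $I_T(\phi)\to_D\mathcal I_\kappa$. Equation (2.3) has a unique strong solution, so $S$ is a function of $(W_1,W_2)$ and is independent of $W_3$. Given $S$, the integral is therefore $N(0,\mathcal I_\kappa)$.

Finally, the quadratic variation $\int_0^\tau V(S)$ of $X$ is positive definite. Hence no nonzero linear combination of $X$ vanishes on $[0,\tau]$. ∎

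**Proof of Lemma A.5.** (1). Put $\Xi_t=x_t\otimes R_t$. By Lemma A.2, $\Xi_t=O_*(\sqrt T)$ and $\Delta\Xi_t=O_*(1)$. By (A.2) and summation by parts,

$$
\sum_{t=1}^Tx_{t-1}\otimes w_{t-1}=\sum_{t=1}^T\Xi_{t-1}Gu_t+\sum_{t=1}^T\Delta\Xi_t\,w_t-\Xi_Tw_T+\Xi_0w_0=O_*(T).
$$

By Lemma A.4, $T^{-2}\sum_tx_{t-1}x_{t-1}^\top$ has a positive definite limit. The least squares error is thus $O_P(1/T)$, and rounding preserves this order.

(2). Let $a=jm$, and note that $\tilde w_t-w_t=O_*(T^{-1/2})$. Collect the block averages of all monomials of degree at most four in $(\tilde w_{t-1},\Delta y_t)$. By Lemma A.3, they differ from their frozen means at $S_a$ by $O_*(c_T)$. Since $c_T=o(T^{-1/6})$, the largest difference over all blocks is $o_P(1)$.

By Lemma A.1, $(\hat\theta_j,\hat\Omega_j^{-1},\hat\pi_j)$ is a smooth function of these averages near the compact closure of the set of frozen means. Replace this function by a smooth, compactly supported one that agrees with it near that set. This is the stated modification, and the first bound follows.

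A second-order Taylor expansion of the same function gives

$$
\hat\theta_j-\theta_a=\frac1m\sum_{t\in\mathcal B_j}\{u_t+(\theta_{t-1}-\theta_a)w_{t-1}\}w_{t-1}^\top\Sigma_a^{-1}+O_*(c_T^2).
$$

The terms in $u_t$ have conditional mean zero, and $\theta_a^*-\theta_a=O_*(T^{-1/2})=O_*(c_T^2)$. It remains to show that, for $a\le t<a+m$,

$$
\mathbb E\{(\theta_t-\theta_a)w_tw_t^\top\mid\mathcal F_a\}=O_*(c_T^2). \tag{A.8}
$$

By Lemma A.2.3, $\theta_t-\theta_a=T^{-1/2}\sum_{i=a+1}^t\vartheta_i+O_*(c_T^2)$. The leading term is $O_*(\sqrt{(t-a)/T})$. By (A.7), we may therefore replace $w_t$ by $\bar w_t$ at a cost of $O_*(T^{-1/2}+m/T)=O_*(c_T^2)$.

For each $i$, write $\bar w_t=\bar w_t^{(i)}+A_a^{t-i}G\omega_a\varepsilon_i$. The shock $e_i$ is independent of $(\mathcal F_{i-1},\bar w_t^{(i)})$, and $\vartheta_i$ is linear in $e_i$. Thus $\vartheta_i\bar w_t^{(i)}\bar w_t^{(i)\top}$ has conditional mean zero, and

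$$
\mathbb E(\vartheta_i\bar w_t\bar w_t^\top\mid\mathcal F_a)=O_*(\rho^{t-i}).
$$

Summing over $i$ and multiplying by $T^{-1/2}$ proves (A.8). ∎
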